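# The Optimal Convergence Speed of Mirror Descent in Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast mirror descent on the unregularized empirical risk can recover a low-rank matrix when the mirror map is chosen in the best possible way. Consider $n\times n'$ matrices ($n\le n'$) of rank at most $r$ and Frobenius norm at most one, $m$ Gaussian measurements, and step sizes in the range allowed by relative smoothness. Among all mirror maps that are functions of the singular values, the best worst-case error after $t$ iterations is of order $\sqrt{n'r/m}\,/\,t$. The same lower bound holds for arbitrary convex mirror maps and initializations: at all times if $m$ is proportional to $n'r$, and otherwise, for bounded iterates, up to a time that grows with the dimension. We show that singular value thresholding with unit step size attains this rate. Hence, at linear sample complexity, no mirror map reaches accuracy $\varepsilon$ in fewer than order $1/\varepsilon$ iterations, whereas explicit low-rank projection needs only order $\log(1/\varepsilon)$. We also give a lower bound for arbitrary sensing matrices, which covers matrix completion.

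## 1 Introduction

In matrix sensing, a matrix $\mathbf X^\star\in\mathbb R^{n\times n'}$ of rank $r$ is to be reconstructed from measurements $y_i=\langle\mathbf A_i,\mathbf X^\star\rangle$, $i=1,\dots,m$. When mirror descent is run on the least-squares risk, the mirror map decides which interpolating matrix is selected [GLSS18]. Wu and Rebeschini [WR21] used this to obtain recovery without any penalty or rank constraint. Their mirror maps are the spectral hypentropy [GHS20] with parameter $\beta\to0$ and the spectral entropy with initialization size $\alpha\to0$, and their sample complexity is linear in $r$. They bound the empirical risk by $O(1/t)$ but control the estimation error only at the limit point. They ask whether linear sample complexity is compatible with a convergence speed guarantee and a polynomial dependence on $\alpha$ and $\beta$. We study how good such a speed guarantee can be, even if their mirror maps are replaced by any others.

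The literature on convergence speed mostly treats one mirror map at a time. Singular value thresholding [CCS10] is mirror descent for the nuclear norm plus a squared Frobenius norm, and it recovers $\mathbf X^\star$ under restricted isometry [LY13]. Bruer, Tropp, Cevher and Becker [BTCB14] showed that additional measurements permit a larger quadratic term, and so improve the convergence bound. Geometric rates with instance-dependent constants are known for the vector version of this method [LY13] and for a class of smooth matrix potentials [AGPH26]. For particular maps, it is also known that weak components of the signal appear only after a delay [OMDY10, BP26]. These results do not say whether a better mirror map could remove the delay.

Existing lower bounds concern other questions. In [DTAB22], both the objective and the mirror map are adversarial. In [AO26], the map is the entropy and the objective is a worst-case relatively smooth function. The bounds of [MS25] concern the limit point of diagonal linear networks. Those of [CM22] hold for a broad class of convex penalties, but concern statistical error rather than iteration count. In our setting the objective is an ordinary random least-squares problem, and the mirror map is chosen to help the algorithm.

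### 1.1 Our contributions

Write $\omega=\sqrt{n'r/m}$. All our lower bounds assume a stability condition on the step sizes (Definition 1), which is weaker than the usual relative smoothness condition.

For arbitrary convex mirror maps and initializations, we show that the worst-case error at time $t$ is at least of order $\omega^2/t$. For bounded iterates in high dimension, we improve this to $\omega/t$. Both bounds hold in the rectangular and in the positive semidefinite case.

For mirror maps that depend only on the singular values, we prove the bound $\omega/t$ at all times. It holds for all but an exponentially small fraction of the matrices with a prescribed spectrum. If these matrices have condition number $\kappa$, then order $\kappa\omega$ iterations are needed to resolve their weak singular directions.

We prove a matching upper bound. If the restricted isometry constant is $\delta$, singular value thresholding with threshold $4\delta/\sqrt r$ and step size one has error at most $19\delta/t$. Gaussian measurements have $\delta=O(\omega)$, so this determines the tradeoff between iterations and measurements up to absolute constants. In comparison, singular value projection [JMD10] reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations for every $\kappa$. So does gradient descent with projection onto a nuclear norm ball of the correct radius [ORS18].

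Finally, for arbitrary sensing matrices and mirror maps that depend only on the singular values, we show that incoherent matrices of rank two require order $\kappa\sqrt{n'/m}$ iterations.

## 2 Background

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the nuclear, Frobenius and spectral norms of matrices. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a linear map. The letters $c,C$ denote positive absolute constants. Throughout, $2\le r\le n\le n'$.

In the *rectangular case*, the ambient space is $\mathbb M=\mathbb R^{n\times n'}$ and the class of signals is
$$\mathcal K=\{\mathbf X\in\mathbb M:\operatorname{rank}\mathbf X\le r,\ \|\mathbf X\|_F\le1\}.$$
In the *positive semidefinite case*, $n'=n$, the space $\mathbb M$ consists of the symmetric matrices, and members of $\mathcal K$ must also be positive semidefinite. The *design* is the map $\mathcal A\mathbf X=m^{-1/2}(\langle\mathbf A_i,\mathbf X\rangle)_{i\le m}$, and the empirical risk is $f(\mathbf X)=\frac12\|\mathcal A(\mathbf X-\mathbf X^\star)\|^2$.

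By a *mirror map* we mean any closed proper convex function $\Phi$ whose conjugate $\Phi^*$ is finite and differentiable on $\mathbb M$. This includes the mirror maps of [WR21]. In the rectangular case, $\Phi$ is *spectral* if it depends only on the singular values. Mirror descent is the iteration
$$\mathbf X_t=\nabla\Phi^*(\mathbf Z_t),\qquad \mathbf Z_{t+1}=\mathbf Z_t-\eta_t\nabla f(\mathbf X_t).$$
An *algorithm* consists of $\Phi$, $\mathbf Z_0$ and the step sizes $\eta_t>0$. These are the same for all signals in $\mathcal K$. Its worst-case error is
$$\mathcal E_t=\max_{\mathbf X^\star\in\mathcal K}\ \max\Big\{\|\mathbf X_t-\mathbf X^\star\|_F,\ \sqrt{2f(\mathbf X_t)}\Big\}.$$
We use the residual, the dual vector and the total step length,
$$\boldsymbol\rho_t=\mathcal A(\mathbf X^\star-\mathbf X_t),\qquad \mathbf q_t=\sum_{s<t}\eta_s\boldsymbol\rho_s,\qquad S_t=\sum_{s<t}\eta_s,$$
so that $\mathbf Z_t=\mathbf Z_0+\mathcal A^*\mathbf q_t$. For $\mathbf X=\nabla\Phi^*(\mathbf Z)$ and $\mathbf X'=\nabla\Phi^*(\mathbf Z')$, let
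$$D(\mathbf Z,\mathbf Z')=\Phi^*(\mathbf Z)-\Phi^*(\mathbf Z')-\langle\mathbf X',\mathbf Z-\mathbf Z'\rangle .$$
For differentiable $\Phi$, this is the Bregman divergence $D_\Phi(\mathbf X',\mathbf X)$.

**Definition 1 (Stability).** Let $\eta=\max_{s<t}\eta_s$. An algorithm is *stable up to time $t$ on a closed set* $\mathcal X$ if $\mathbf X_0,\dots,\mathbf X_t\in\mathcal X$ for every signal in $\mathcal K$, and
$$D(\mathbf Z,\mathbf Z')\ge\frac\eta3\|\mathcal A(\mathbf X-\mathbf X')\|^2\tag{1}$$
whenever $\mathbf X=\nabla\Phi^*(\mathbf Z)$ and $\mathbf X'=\nabla\Phi^*(\mathbf Z')$ lie in $\mathcal X$. It is *stable up to time $t$* if this holds for some $\mathcal X$.

If $f$ is $L$-smooth relative to $\Phi$ [BBT17] on a region containing the iterates, then (1) holds for $\eta\le3/(2L)$. In particular, suppose that the hypentropy iterates have nuclear norm at most $R$, and let $\Lambda=\frac1m\sum_i\|\mathbf A_i\|_2^2$. Strong convexity [GHS20] gives $D(\mathbf Z,\mathbf Z')\ge\|\mathbf X-\mathbf X'\|_*^2/(4(R+\beta n))$. Hence (1) holds for $\eta\le3/(4\Lambda(R+\beta n))$. The convergence proof in [WR21] requires $\eta$ to be at most one third of this value.

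A design is *Gaussian* if the $\mathbf A_i$ are independent standard Gaussian vectors of the Euclidean space $\mathbb M$. For Gaussian designs we always assume
$$C_0\,n'r\le m\le c_0\,nn',\tag{2}$$
where $C_0$ is a large absolute constant and $c_0=2^{-16}$.

## 3 Lower bounds for mirror descent

Our first result requires no symmetry or smoothness of the mirror map.

**Theorem 1 (Arbitrary mirror maps).** *In the rectangular or the positive semidefinite case, fix a mirror map, an initialization $\mathbf Z_0$ and a time $t\ge1$, and draw a Gaussian design.*

1. *Let the step sizes be any measurable function of the design. The probability that the algorithm is stable up to time $t$ and satisfies $\mathcal E_t\le c\,\omega^2/t$ is at most $Ce^{-cm}$.*
2. *Fix also the step sizes and a closed set $\mathcal X\subseteq\{\|\mathbf X\|_F\le R\}$, where $R\ge1$. Suppose that $t\le c\,\omega(n/r)^{1/4}/R$. The probability that the algorithm is stable up to time $t$ on $\mathcal X$ and satisfies $\mathcal E_t\le c\,\omega/t$ is at most $0.1+Ce^{-cm}$.*

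*Proof sketch.* By stability, changing the signal by $a$ changes $\mathbf q_t$ by a relative amount $O(ta)$. If the algorithm is accurate on all low-rank perturbations of size $a\ll\omega/t$ of a fixed signal, then $\Phi$ is nearly affine across the corresponding outputs, with slope $\mathbf Z_0+\mathcal A^*\mathbf q_t$. This slope depends on the design, while $\Phi$ does not. Two designs give slopes that differ by order $\omega\|\mathbf q_t\|$ in a low-rank direction, which contradicts convexity. Part 1 compares independent designs. Part 2 compares designs that differ in only $r-1$ rows of each sensing matrix. The full proof is in Appendix B.1.

For spectral maps, the sharp bound holds at all times, for the estimation error alone, and for typical signals. Let $\mathbf U\in\mathbb R^{n\times r}$ and $\mathbf V\in\mathbb R^{n'\times r}$ be independent and uniformly distributed with orthonormal columns. For $\kappa\ge1$, set
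$$\mathbf X^\star=r^{-1/2}\,\mathbf U\operatorname{diag}\big(\underbrace{1,\dots,1}_{\lfloor r/2\rfloor},\underbrace{\kappa^{-1},\dots,\kappa^{-1}}_{\lceil r/2\rceil}\big)\mathbf V^\top.\tag{3}$$

**Theorem 2 (Spectral mirror maps).** *With probability at least $1-Ce^{-cm}$, a Gaussian design has the following property. Let $1\le t\le2^{-16}\kappa\omega$, and take any algorithm with a spectral mirror map and $\mathbf Z_0=\mathbf 0$ that is stable up to time $t$. Then, with probability at least $1-e^{-cn'r}$ over the signal (3),*
$$\|\mathbf X_t-\mathbf X^\star\|_F>\frac1{24\kappa}.$$
*In particular, the choice $\kappa=2^{16}t/\omega$ gives an error of at least $c\,\omega/t$, for every $t\ge1$.*

The proof is in Appendix B.2.

**On tuning.** In Theorem 2, the mirror map and step sizes may depend on the design and on the singular values of $\mathbf X^\star$. By a union bound, the conclusion also holds, with probability $1-e^{-cn'r/2}$, for the best of $e^{cn'r/2}$ admissible algorithms and stopping times selected after seeing the data. Choosing $\beta$ or a stable step size from a grid therefore does not help. In Theorem 1, the mirror map must be independent of the design. Indeed, for $\Phi(\mathbf X)=\frac12\|\mathcal A\mathbf X\|^2+\lambda\|\mathbf X\|_*+\lambda^2\|\mathbf X\|_F^2$, a single unit step from zero solves an explicitly regularized problem.

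**On geometric convergence.** The hard signals depend on $t$, so the theorems are consistent with geometric convergence for each fixed signal. Theorem 2 shows that the resulting iteration count must grow at least linearly in the condition number.

## 4 The estimation problem

### 4.1 Matrix sensing with restricted isometry property

**Definition 2 (Restricted isometry property).** A design satisfies $(k,\delta)$-RIP if $\big|\|\mathcal A\mathbf X\|^2-\|\mathbf X\|_F^2\big|\le\delta\|\mathbf X\|_F^2$ for all $\mathbf X\in\mathbb M$ of rank at most $k$.

This is the squared form of the definition in [RFP10, WR21].

**Theorem 3 (Matching upper bound).** *In the rectangular or the positive semidefinite case, assume $(22r,\delta)$-RIP with $0<\delta\le0.1$. Let*
$$\Phi(\mathbf X)=\tau\|\mathbf X\|_*+\tfrac12\|\mathbf X\|_F^2,\qquad\tau=\frac{4\delta}{\sqrt r},\qquad\mathbf Z_0=\mathbf 0,\qquad\eta_t\equiv1.$$
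*This algorithm is stable at all times on $\mathcal X=\{\operatorname{rank}\mathbf X\le11r,\ \|\mathbf X\|_F\le3\}$, and*
$$\mathcal E_t<\frac{19\,\delta}{t}\qquad\text{for all }t\ge1.$$

The proof is in Appendix B.3. The iteration is that of [CCS10], and lowering the threshold as the sample size grows is the idea of [BTCB14]. Theorem 3 adds that the step size can be one although $\|\mathcal A\|$ is large, and that the resulting rate is dimension-free. This mirror map is not differentiable. We show in Appendix B.3 that, on any finite horizon, a differentiable map is also stable and achieves the same bound.

**Sample complexity and convergence speed.** A Gaussian design satisfies $(22r,25\omega)$-RIP with probability at least $1-2e^{-n'r/2}$ (Lemma 7), and then $\mathcal E_t\le475\,\omega/t$. Theorem 2 and part 2 of Theorem 1 are therefore sharp up to absolute constants. Part 1 of Theorem 1 is sharp when $m=O(n'r)$, which is the regime of the question in [WR21]. For spectral maps, the optimal number of iterations to reach a small accuracy $\varepsilon$ is of order
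$$1+\frac1\varepsilon\sqrt{\frac{n'r}m}.$$

### 4.2 Matrix completion

The next result makes no assumption on the sensing matrices. Let $r=2$, let $n$ and $n'$ be even, and fix sign vectors $\mathbf h\in\{\pm1\}^n$ and $\mathbf h'\in\{\pm1\}^{n'}$ whose entries sum to zero. For independent uniform sign vectors $\boldsymbol\xi,\boldsymbol\zeta$ and an independent uniform sign $\pm$, let
$$\mathbf B=\frac{\boldsymbol\xi\boldsymbol\zeta^\top}{\sqrt{nn'}},\qquad\mathbf E=\frac{(\boldsymbol\xi\odot\mathbf h)(\boldsymbol\zeta\odot\mathbf h')^\top}{\sqrt{nn'}},\qquad\mathbf X^\star=\frac12\Big(\mathbf B\pm\frac{\mathbf E}\kappa\Big),\tag{4}$$
where $\odot$ is the entrywise product. This matrix has rank two and condition number $\kappa$. It satisfies the incoherence assumptions of [WR21] with $\mu_0=1$ and $\mu_1=\sqrt2$.

**Theorem 4 (Arbitrary designs).** *Take any design with $n'\le m\le nn'/128$, and let $1\le t\le\kappa\sqrt{n'/m}/3200$. For every algorithm with a spectral mirror map and $\mathbf Z_0=\mathbf 0$ that is stable up to time $t$,*
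$$\|\mathbf X_t-\mathbf X^\star\|_F>\frac1{20\kappa}$$
*with probability at least $1/5$ over the signal (4).*

The proof is in Appendix B.4. The completion theorem of [WR21] uses order $n'\log^2n'$ entries for these signals. At that sample size, every spectral mirror map needs order $\kappa/\log n'$ iterations.

## 5 Conclusion

With stable step sizes and linear sample complexity, the best worst-case error of mirror descent over all mirror maps is of order $1/t$. For spectral maps, and for general maps with bounded iterates in high dimension, further measurements improve this by exactly the order $\sqrt{n'r/m}$.

Some cases remain open. For non-spectral maps with $m\gg n'r$ and very long horizons, our bounds differ by a factor $\omega$. We have not determined whether the hypentropy itself attains the optimal rate. Our lower bounds also do not cover momentum [HMG13] or occasional very long steps [OMDY10].

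# Appendix

Appendix A collects auxiliary results, and Appendix B proves the four theorems.

## A Dual iterates and Gaussian designs

Mirror descent is gradient ascent on the concave function
$$g(\mathbf q)=\langle\mathbf q,\mathcal A\mathbf X^\star\rangle-\Phi^*(\mathbf Z_0+\mathcal A^*\mathbf q),\qquad\nabla g(\mathbf q_t)=\boldsymbol\rho_t,$$
as observed for linearized Bregman iterations in [Y10]. Part (a) of the next lemma is the familiar nonexpansiveness of gradient steps, used for instance in [HRS16].

**Lemma 5.** *Suppose that the algorithm is stable up to time $t\ge1$.*

*(a) The runs on two signals $\mathbf X^\star,\mathbf Y^\star\in\mathcal K$ satisfy $\|\mathbf q_t-\mathbf q_t'\|\le S_t\|\mathcal A(\mathbf X^\star-\mathbf Y^\star)\|$.*

*(b) For $s<t$, we have $\|\boldsymbol\rho_{s+1}\|\le\|\boldsymbol\rho_s\|$ and $g(\mathbf q_{s+1})-g(\mathbf q_s)\ge\eta_s\|\boldsymbol\rho_s\|^2/4$.*

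*(c) We have $\langle\mathbf q_t,\boldsymbol\rho_0\rangle\ge S_t\|\boldsymbol\rho_0\|^2/(8t)$, and hence $\|\mathbf q_t\|\ge S_t\|\boldsymbol\rho_0\|/(8t)$.*

*Proof.* Adding (1) to its version with the arguments exchanged gives
$$\langle\mathbf Z-\mathbf Z',\mathbf X-\mathbf X'\rangle\ge\tfrac{2\eta}3\|\mathcal A(\mathbf X-\mathbf X')\|^2.\tag{5}$$

(a) Expanding the square and using (5) gives $\|\mathbf q_s-\mathbf q_s'-\eta_s\mathcal A(\mathbf X_s-\mathbf X_s')\|\le\|\mathbf q_s-\mathbf q_s'\|$. Step $s$ therefore increases the distance by at most $\eta_s\|\mathcal A(\mathbf X^\star-\mathbf Y^\star)\|$.

(b) For consecutive iterates, (5) gives $\langle\boldsymbol\rho_s,\boldsymbol\rho_s-\boldsymbol\rho_{s+1}\rangle\ge\frac23\|\boldsymbol\rho_s-\boldsymbol\rho_{s+1}\|^2$. This implies the first claim. By (1),
$$\begin{aligned}g(\mathbf q_{s+1})-g(\mathbf q_s)&=\eta_s\langle\boldsymbol\rho_s,\boldsymbol\rho_{s+1}\rangle+D(\mathbf Z_s,\mathbf Z_{s+1})\\&\ge\frac{\eta_s}3\big(\|\boldsymbol\rho_s\|^2+\langle\boldsymbol\rho_s,\boldsymbol\rho_{s+1}\rangle+\|\boldsymbol\rho_{s+1}\|^2\big)\ge\frac{\eta_s}4\|\boldsymbol\rho_s\|^2.\end{aligned}$$

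(c) By (b), (1) and $S_t\ge\eta$,
$$\langle\mathbf q_t,\boldsymbol\rho_0\rangle=g(\mathbf q_t)-g(\mathbf 0)+D(\mathbf Z_t,\mathbf Z_0)\ge\frac{S_t}4\|\boldsymbol\rho_t\|^2+\frac\eta3\|\boldsymbol\rho_0-\boldsymbol\rho_t\|^2\ge\frac\eta8\|\boldsymbol\rho_0\|^2.$$
Finally, $\eta\ge S_t/t$. ∎

If $\Phi$ is spectral, then $\nabla\Phi^*(\mathbf 0)=\mathbf 0$. Moreover, $\mathbf Z$ and $\mathbf X=\nabla\Phi^*(\mathbf Z)$ have a *simultaneous ordered* singular value decomposition [L95]:
$$\mathbf Z=\sum_{i\le n}z_i\mathbf u_i\mathbf v_i^\top,\qquad\mathbf X=\sum_{i\le n}x_i\mathbf u_i\mathbf v_i^\top,\tag{6}$$
where both $(z_i)$ and $(x_i)$ are nonnegative and nonincreasing. We combine this with a standard type of perturbation bound.

**Lemma 6.** *Let $\mathbf Y=\mathbf U\boldsymbol\Sigma\mathbf V^\top$ be a compact singular value decomposition of rank $j$ with smallest singular value $\sigma$, and let $\mathbf W^\star=\mathbf U\mathbf V^\top$. Let $\mathbf W=\sum_{i\le j}\mathbf u_i\mathbf v_i^\top$ be formed from leading singular vectors of $\mathbf X$. Then $\|\mathbf W-\mathbf W^\star\|_F\le2\|\mathbf X-\mathbf Y\|_F/\sigma$.*

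*Proof.* Von Neumann's trace inequality gives $\langle\mathbf X,\mathbf W^\star-\mathbf W\rangle\le0$. Also, $\langle\mathbf Y-\sigma\mathbf W^\star,\mathbf W^\star\rangle=\|\mathbf Y-\sigma\mathbf W^\star\|_*\ge\langle\mathbf Y-\sigma\mathbf W^\star,\mathbf W\rangle$. Hence
$$\tfrac\sigma2\|\mathbf W^\star-\mathbf W\|_F^2=\sigma\langle\mathbf W^\star,\mathbf W^\star-\mathbf W\rangle\le\langle\mathbf Y-\mathbf X,\mathbf W^\star-\mathbf W\rangle,$$
and the Cauchy–Schwarz inequality finishes the proof. ∎

Let $\mathcal W=\{\mathbf W:\|\mathbf W\|_2\le1\}$ in the rectangular case and $\mathcal W=\{\mathbf W:\mathbf 0\preceq\mathbf W\preceq\mathbf I\}$ in the positive semidefinite case.

**Lemma 7.** *With probability at least $1-3e^{-cm}$, a Gaussian design satisfies*
$$\tfrac12\|\mathbf X\|_F\le\|\mathcal A\mathbf X\|\le2\|\mathbf X\|_F\quad\text{whenever }\operatorname{rank}\mathbf X\le r,\tag{7}$$
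$$\max_{\mathbf W\in\mathcal W}\langle\mathcal A^*\mathbf q,\mathbf W\rangle\ge\frac{n\omega}{16\sqrt r}\|\mathbf q\|\quad\text{for all }\mathbf q\in\mathbb R^m.\tag{8}$$
*For a fixed $\mathbf X$ of any rank, the inequalities in (7) hold with probability at least $1-2e^{-m/4}$. The design satisfies $(22r,25\omega)$-RIP with probability at least $1-2e^{-n'r/2}$.*

*Proof.* The claim for fixed $\mathbf X$ is a chi-squared tail bound. For the others we use Gordon's inequalities [G85, G88] together with Gaussian concentration. Let $\mathbf G$ be standard Gaussian in $\mathbb M$, and let $\mathcal V$ be a compact subset of the Frobenius ball of radius $R_0$, with width $w=\mathbb E\max_{\mathbf V\in\mathcal V}\langle\mathbf G,\mathbf V\rangle$. With probability at least $1-e^{-u^2/2}$,
$$\sqrt m\min_{\|\mathbf q\|=1}\max_{\mathbf V\in\mathcal V}\langle\mathbf q,\mathcal A\mathbf V\rangle\ge w-R_0(\sqrt m+u).$$
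If $\mathcal V$ lies in the unit sphere, then with probability at least $1-2e^{-u^2/2}$,
$$\max_{\mathbf V\in\mathcal V}\big|\|\mathcal A\mathbf V\|-1\big|\le(w+1+u)/\sqrt m.$$

Since $\mathbb E\|\mathbf G\|_2\le2\sqrt{n'}$, the unit-norm matrices of rank at most $k$ have width at most $2\sqrt{n'k}$. Taking $(k,u)=(r,\sqrt m/4)$ gives (7). Taking $(k,u)=(22r,\sqrt{n'r})$ gives the RIP claim.

Next, $\|\mathbf G\|_F^2\le\|\mathbf G\|_*\|\mathbf G\|_2$ and the Cauchy–Schwarz inequality give
$$\mathbb E\|\mathbf G\|_*\ge\frac{(\mathbb E\|\mathbf G\|_F)^2}{\mathbb E\|\mathbf G\|_2}\ge\frac{\dim\mathbb M-1}{2\sqrt{n'}}\ge\frac{n\sqrt{n'}}4.$$
In both cases $\mathcal W$ has width at least $\frac12\mathbb E\|\mathbf G\|_*$, and $R_0=\sqrt n$. With $u=\sqrt m$, the lower bound is at least $n\sqrt{n'}/8-2\sqrt{nm}$. By (2) this is at least $n\sqrt{n'}/16$, which proves (8). ∎

We will also use that (2) implies
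$$\sqrt{r/n}\le\omega/256,\qquad\omega\le1,\qquad n\ge C_0r.\tag{9}$$

## B Proofs

Throughout, $S=S_t$. Singular value decompositions are chosen by a fixed measurable rule.

### B.1 Proof of Theorem 1

Let $k=r-1\ge r/2$ and $a=\omega/(2^{16}t)$. Choose $\mathbf B\in\{\mathbf 0,\frac12\mathbf e_1\mathbf e_1^\top\}$ with $\|\mathbf B-\mathbf X_0\|_F\ge1/4$. If $\mathbf E\in\mathcal K$ has rank at most $k$, then $\mathbf B+a\mathbf E\in\mathcal K$.

In each part we specify a level $\varepsilon\le a$. Let $\mathcal S$ be the set of designs for which:

- (7) and (8) hold, and the inequalities in (7) also hold for $\mathbf B-\mathbf X_0$;
- the algorithm is stable in the sense of that part;
- $\mathcal E_t\le\varepsilon$.

By Lemma 7, it suffices to bound $\mathbb P(\mathcal S)$.

For $\mathcal A\in\mathcal S$, let $(\mathbf q,\mathbf X)$ be the state at time $t$ of the run on $\mathbf B$. Let $\widehat{\mathbf q}$ be the dual vector at time $t$ of the run on $\mathbf B+a\mathbf E$, with $\mathbf E$ as above. The run on $\mathbf B$ has $\|\boldsymbol\rho_0\|\ge1/8$, so Lemma 5 gives
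$$\|\mathbf q\|\ge\frac S{64t}>0,\qquad\|\widehat{\mathbf q}-\mathbf q\|\le2Sa\le\frac\omega{512}\|\mathbf q\|.\tag{10}$$

**Proof of part 1.** Let $\varepsilon=a\omega/1000$ and $\Psi=\Phi-\langle\mathbf Z_0,\cdot\rangle$. In every run, $\mathcal A^*\mathbf q_t$ is a subgradient of $\Psi$ at $\mathbf X_t$.

*Step 1: Find a point near $\mathbf B$ where $\Psi$ is small.* Fix $\mathcal A\in\mathcal S$. By (8) applied to $-\mathbf q$, there is $\mathbf W\in\mathcal W$ with
$$\langle\mathbf q,\mathcal A\mathbf W\rangle\le-\frac{n\omega}{16\sqrt r}\|\mathbf q\|.$$
Write its singular value decomposition as $\sum_{i\le n}w_i\mathbf u_i\mathbf v_i^\top$, where $w_i\in[0,1]$, and $\mathbf u_i=\mathbf v_i$ in the positive semidefinite case. With indices taken modulo $n$, define
$$\mathbf E_l=k^{-1/2}\sum_{i=l}^{l+k-1}w_i\mathbf u_i\mathbf v_i^\top,\qquad l=1,\dots,n.$$
Each $\mathbf E_l$ lies in $\mathcal K$ and has rank at most $k$. Their average $\overline{\mathbf E}=\sqrt k\,\mathbf W/n$ satisfies
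$$\|\overline{\mathbf E}\|_F\le\sqrt{r/n}\le\frac\omega{256},\qquad\langle\mathbf q,\mathcal A\overline{\mathbf E}\rangle\le-\frac\omega{24}\|\mathbf q\|.$$

Let $(\mathbf q^l,\mathbf X^l)$ be the state at time $t$ of the run on $\mathbf B+a\mathbf E_l$. Since $\mathcal E_t\le\varepsilon$, we have $\|\mathcal A(\mathbf X^l-\mathbf X-a\mathbf E_l)\|\le2\varepsilon$, and so $\|\mathcal A(\mathbf X^l-\mathbf X)\|\le4a$. The subgradient inequality at $\mathbf X^l$ and (10) give
$$\Psi(\mathbf X^l)-\Psi(\mathbf X)\le\langle\mathbf q^l,\mathcal A(\mathbf X^l-\mathbf X)\rangle\le a\langle\mathbf q,\mathcal A\mathbf E_l\rangle+\Big(2\varepsilon+\frac{a\omega}{128}\Big)\|\mathbf q\|.$$
By convexity, $\mathbf Y=\frac1n\sum_l\mathbf X^l$ satisfies
$$\Psi(\mathbf Y)\le\Psi(\mathbf X)-0.03\,a\omega\|\mathbf q\|,\qquad\|\mathbf Y-\mathbf B\|_F\le\frac{a\omega}{256}+\varepsilon\le0.005\,a\omega.\tag{11}$$

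*Step 2: Compare two independent designs.* Let $\mathcal A'$ be an independent copy of $\mathcal A$, and mark its associated quantities by primes. Suppose that both designs lie in $\mathcal S$ and that
$$\|\mathcal A'(\mathbf Y-\mathbf B)\|\le2\|\mathbf Y-\mathbf B\|_F,\qquad\|\mathcal A(\mathbf Y'-\mathbf B)\|\le2\|\mathbf Y'-\mathbf B\|_F.\tag{12}$$
Then $\|\mathcal A'(\mathbf Y-\mathbf X')\|\le0.01\,a\omega+\varepsilon=0.011\,a\omega$. The subgradient inequality at $\mathbf X'$ and (11) yield
$$\Psi(\mathbf X')-0.011\,a\omega\|\mathbf q'\|\le\Psi(\mathbf Y)\le\Psi(\mathbf X)-0.03\,a\omega\|\mathbf q\|.$$
Adding the same inequality with the designs exchanged gives $\|\mathbf q\|+\|\mathbf q'\|\le0$, which contradicts (10).

Hence (12) fails whenever both designs lie in $\mathcal S$. The matrix $\mathbf Y$ depends only on $\mathcal A$, and $\mathbf Y'$ depends only on $\mathcal A'$. Lemma 7 therefore gives $\mathbb P(\mathcal S)^2\le4e^{-m/4}$.

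**Proof of part 2.** Let $\varepsilon=a/4$, and suppose that $\mathbb P(\mathcal S)>0.1$. We use a resampling argument in the spirit of leave-one-out analyses [MWCC18].

*Step 1: Resample a block.* Choose $M=\lfloor(n-1)/k\rfloor\ge n/(2r)$ disjoint subsets of $\{2,\dots,n\}$ of size $k$, and pick one of them, $J$, uniformly at random. Let $\Pi$ be the orthogonal projection that keeps the entries whose row lies in $J$. In the positive semidefinite case, it keeps those whose row or column lies in $J$. Then $\Pi\mathbf B=\mathbf 0$, and the rank $p$ of $\Pi$ satisfies $n'r/4\le p\le n'r$. Each entry is kept for at most two choices of $J$, so every matrix $\mathbf H$ satisfies
$$\mathbb E_J\|\Pi\mathbf H\|_F\le\sqrt{2/M}\,\|\mathbf H\|_F\le2\sqrt{r/n}\,\|\mathbf H\|_F.\tag{13}$$

With an independent copy $\widetilde{\mathcal A}$ of $\mathcal A$, set
$$\mathcal A'=\mathcal A(I-\Pi)+\widetilde{\mathcal A}\Pi,\qquad\Gamma=\mathcal A-\mathcal A'=(\mathcal A-\widetilde{\mathcal A})\Pi.$$
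Each of $\mathcal A,\mathcal A'$ is a Gaussian design independent of $J$. Given $J$ and $\mathcal A(I-\Pi)$, they are independent and identically distributed. By Jensen's inequality, both lie in $\mathcal S$ with probability at least $\mathbb P(\mathcal S)^2>0.01$.

Let $(\mathbf q_s,\mathbf X_s)$ and $(\mathbf q_s',\mathbf X_s')$ be their runs on $\mathbf B$, so that $\mathbf q=\mathbf q_t$. Consider the inequalities
$$\|\Gamma\|\le5,\qquad\|\Gamma^*\mathbf q\|_F\ge\frac\omega4\|\mathbf q\|,\qquad\sum_{s<t}\eta_s\big(\|\Pi\mathbf X_s\|_F+\|\Pi\mathbf X_s'\|_F\big)\le800\,SR\sqrt{r/n}.\tag{14}$$

- The map $\Gamma$ is an $m\times p$ Gaussian matrix with entry variance $2/m$, and $p\le m$. So the first inequality fails with probability at most $e^{-m/2}$.
- Given $(\mathcal A,J)$, the matrix $\Gamma^*\mathbf q$ is a shifted $p$-dimensional Gaussian with covariance $(\|\mathbf q\|^2/m)I$. By Anderson's inequality, the second fails with probability at most $\mathbb P(\chi_p^2\le p/4)\le e^{-p/4}$.
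- By (13) and Markov's inequality, the probability that both designs lie in $\mathcal S$ and the third fails is at most $0.005$.

For large $C_0$ these probabilities sum to less than $0.01$. We may therefore fix an outcome for which both designs lie in $\mathcal S$ and (14) holds.

*Step 2: The two dual vectors are close.* Let $\mathbf d_s=\mathbf q_s-\mathbf q_s'$ and $\boldsymbol\Delta_s=\mathbf X_s-\mathbf X_s'$. Since $\mathcal A\mathbf B=\mathcal A'\mathbf B$,
$$\mathbf d_{s+1}=\mathbf d_s-\eta_s\mathcal A\boldsymbol\Delta_s-\eta_s\Gamma\mathbf X_s',\qquad\mathcal A^*\mathbf d_s=\mathbf Z_s-\mathbf Z_s'-\Gamma^*\mathbf q_s'.$$
Both runs stay in $\mathcal X$, so (5) applies and gives
$$\|\mathbf d_s-\eta_s\mathcal A\boldsymbol\Delta_s\|^2\le\|\mathbf d_s\|^2+2\eta_s\|\mathbf q_s'\|\,\|\Gamma\boldsymbol\Delta_s\|.$$
By Lemma 5(b), $\|\mathbf q_s'\|\le S\|\boldsymbol\rho_0'\|\le3SR$. Induction on $s$, followed by (14), yields
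$$\|\mathbf d_t\|\le\Big(6SR\sum_{s<t}\eta_s\|\Gamma\boldsymbol\Delta_s\|\Big)^{1/2}+\sum_{s<t}\eta_s\|\Gamma\mathbf X_s'\|\le CSR\,(r/n)^{1/4}.$$
By (10) and the assumption on $t$, with $c$ small enough, we obtain $\|\mathbf d_t\|\le\omega\|\mathbf q\|/1000$.

*Step 3: Contradict monotonicity of $\nabla\Phi^*$.* Write
$$-\Gamma^*\mathbf q/\|\Gamma^*\mathbf q\|_F=\mathbf E-\mathbf E',$$
with $\mathbf E,\mathbf E'\in\mathcal K$ of rank at most $k$. In the rectangular case, take $\mathbf E'=\mathbf 0$. In the positive semidefinite case, take the positive and negative parts. These have rank at most $k$ because the quadratic form of $\Gamma^*\mathbf q$ vanishes on a subspace of codimension $k$.

Run the algorithm with $\mathcal A$ on $\mathbf B+a\mathbf E$, and with $\mathcal A'$ on $\mathbf B+a\mathbf E'$. Denote the states at time $t$ by $(\widehat{\mathbf q},\widehat{\mathbf X})$ and $(\widehat{\mathbf q}',\widehat{\mathbf X}')$, and put $\mathbf H=\widehat{\mathbf X}-\widehat{\mathbf X}'$. Then $\|\mathbf H-a(\mathbf E-\mathbf E')\|_F\le a/2$, so
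$$\langle\Gamma^*\mathbf q,\mathbf H\rangle\le-\frac a2\|\Gamma^*\mathbf q\|_F\le-\frac{a\omega}8\|\mathbf q\|.$$
Also $\|\widehat{\mathbf X}-\mathbf B\|_F\le1.25a$ and $\|\mathcal A(\widehat{\mathbf X}-\mathbf B)\|\le2.25a$. Since $\|\Gamma\|\le5$, this gives $\|\mathcal A'(\widehat{\mathbf X}-\mathbf B)\|\le8.5a$. The symmetric bounds hold for $\widehat{\mathbf X}'$, and hence $\|\mathcal A\mathbf H\|,\|\mathcal A'\mathbf H\|\le11a$.

Lemma 5(a) gives $\|\widehat{\mathbf q}-\mathbf q\|\le2Sa$ and $\|\mathbf q-\widehat{\mathbf q}'\|\le\|\mathbf d_t\|+2Sa$. Monotonicity of $\nabla\Phi^*$ and (10) now imply
$$\begin{aligned}0\le\langle\mathcal A^*\widehat{\mathbf q}-\mathcal A'^*\widehat{\mathbf q}',\mathbf H\rangle&=\langle\Gamma^*\mathbf q,\mathbf H\rangle+\langle\widehat{\mathbf q}-\mathbf q,\mathcal A\mathbf H\rangle+\langle\mathbf q-\widehat{\mathbf q}',\mathcal A'\mathbf H\rangle\\&\le a\omega\|\mathbf q\|\Big(-\frac18+\frac{11}{256}+\frac{11}{1000}\Big)<0.\end{aligned}$$
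This contradiction shows that $\mathbb P(\mathcal S)\le0.1$. ∎

### B.2 Proof of Theorem 2

Assume (7) and (8). Let $j=\lfloor r/2\rfloor$ and $k=r-j$, and split $\mathbf U=[\mathbf U_1,\mathbf U_2]$ and $\mathbf V=[\mathbf V_1,\mathbf V_2]$ accordingly. Let $\mathbf B=\mathbf U_1\mathbf V_1^\top/\sqrt r$. Write $(\mathbf q,\mathbf Z)$ and $(\mathbf q^0,\mathbf Z^0)$ for the states at time $t$ of the runs on $\mathbf X^\star$ and on $\mathbf B$. Since $\|\mathcal A\mathbf B\|\ge1/4$ and $\|\mathcal A(\mathbf X^\star-\mathbf B)\|\le2/\kappa$, Lemma 5 gives
$$\|\mathbf q^0\|\ge\frac S{32t},\qquad\|\mathbf q-\mathbf q^0\|\le\frac{2S}\kappa.\tag{15}$$

**Step 1: The $r$-th singular value of $\mathbf Z^0$ is large.** Write $\mathbf Z^0=\sum_iz_i^0\mathbf u_i^0(\mathbf v_i^0)^\top$ with nonincreasing $z_i^0$. Let $\ell=z_r^0$ and $\mathbf W^0=\sum_{i\le r}\mathbf u_i^0(\mathbf v_i^0)^\top$. By (8) and (7),
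$$\frac{n\omega}{16\sqrt r}\|\mathbf q^0\|\le\|\mathbf Z^0\|_*\le\langle\mathbf q^0,\mathcal A\mathbf W^0\rangle+n\ell\le2\sqrt r\|\mathbf q^0\|+n\ell.$$
By (9), $\omega\ge64r/n$. Therefore
$$\ell\ge\frac{\omega\|\mathbf q^0\|}{32\sqrt r}\ge\frac{\omega S}{2^{10}t\sqrt r}.\tag{16}$$

**Step 2: The weak directions are nearly uncorrelated with $\mathbf Z^0$.** Let
$$\mathbf C=\sum_i\min\{z_i^0,\ell\}\,\mathbf u_i^0(\mathbf v_i^0)^\top.$$
This matrix depends on the signal only through $\mathbf B$. Given $\mathbf U$ and $\mathbf V_1$, the matrix $\mathbf V_2$ is a uniform orthonormal $k$-frame in a space of dimension $n'-j\ge n'/2$.

An $L$-Lipschitz function of a uniform $k$-frame in dimension $N>k$ exceeds its mean by $u$ with probability at most $e^{-cNu^2/L^2}$ [M19, Chapter 5]. The function $\mathbf V_2\mapsto\langle\mathbf C,\mathbf U_2\mathbf V_2^\top\rangle$ has mean zero and Lipschitz constant at most $\ell\sqrt k$. So, with probability at least $1-e^{-cn'r}$,
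$$\langle\mathbf C,\mathbf U_2\mathbf V_2^\top\rangle\le k\ell/4.\tag{17}$$

**Step 3: Accuracy forces a large change in the dual vector.** Suppose that (17) holds and $\|\mathbf X_t-\mathbf X^\star\|_F\le1/(24\kappa)$. Form $\mathbf W=\sum_{i\le r}\mathbf u_i\mathbf v_i^\top$ from the simultaneous decomposition (6) of $\mathbf Z$ and $\mathbf X_t$. Lemma 6 with $\sigma=1/(\kappa\sqrt r)$ gives
$$\|\mathbf W-\mathbf U\mathbf V^\top\|_*\le\sqrt{2r}\cdot\frac{\sqrt r}{12}\le\frac k4.$$
Hence $\langle\mathbf C,\mathbf W\rangle\le j\ell+k\ell/4+k\ell/4$, whereas $\langle\mathbf C,\mathbf W^0\rangle=r\ell$. Moreover,
$$\langle\mathbf Z^0-\mathbf C,\mathbf W^0\rangle=\|\mathbf Z^0-\mathbf C\|_*\ge\langle\mathbf Z^0-\mathbf C,\mathbf W\rangle.$$
Together these give $\langle\mathbf Z^0,\mathbf W^0-\mathbf W\rangle\ge k\ell/2\ge r\ell/4$.

On the other hand, $\mathbf W$ is formed from leading singular vectors of $\mathbf Z$, so $\langle\mathbf Z,\mathbf W^0-\mathbf W\rangle\le0$. Subtracting, and using (7) and (15), we obtain
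$$\frac{r\ell}4\le\langle\mathbf q^0-\mathbf q,\mathcal A(\mathbf W^0-\mathbf W)\rangle\le\frac{8\sqrt r\,S}\kappa.$$
With (16) this gives $t\ge2^{-15}\kappa\omega$, contrary to the assumption on $t$. ∎

### B.3 Proof of Theorem 3

Here $\nabla\Phi^*$ soft-thresholds the singular values at level $\tau$. Since $\Phi$ is $1$-strongly convex,
$$D(\mathbf Z,\mathbf Z')\ge\tfrac12\|\mathbf X-\mathbf X'\|_F^2.\tag{18}$$
Let $\mathbf X^\star=\mathbf U\boldsymbol\Sigma\mathbf V^\top\in\mathcal K$ be a compact singular value decomposition. Let
$$T^\perp=\{\mathbf N\in\mathbb M:\mathbf U^\top\mathbf N=\mathbf 0,\ \mathbf N\mathbf V=\mathbf 0\},$$
with orthogonal complement $T$.

**Step 1: A dual solution lies near the first iterate.** Let $\mathbf F=(I-\mathcal A^*\mathcal A)\mathbf X^\star+\tau\mathbf U\mathbf V^\top$. We claim that
$$\mathbf F=\mathcal A^*\mathbf p+\mathbf N\quad\text{with}\quad\|\mathbf p\|\le6\delta,\quad\mathbf N\in T^\perp,\quad\|\mathbf N\|_2\le\tau/2.$$
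The matrices of this form make up a compact convex set. By separation, it suffices to show that every $\mathbf H\in\mathbb M$ satisfies
$$\langle\mathbf F,\mathbf H\rangle\le6\delta\|\mathcal A\mathbf H\|+2\delta h,\qquad h=\|\mathcal P_{T^\perp}\mathbf H\|_*/\sqrt r.\tag{19}$$

We use the standard block decomposition, as in [RFP10]. Let $\mathbf H_0=\mathcal P_T\mathbf H$, which has rank at most $2r$. Split $\mathcal P_{T^\perp}\mathbf H$ into blocks $\mathbf H_1,\mathbf H_2,\dots$ of $r$ singular values each, in decreasing order. The blocks are mutually orthogonal, and $\sum_{i\ge2}\|\mathbf H_i\|_F\le h$. Put $b=\|\mathbf H_0+\mathbf H_1\|_F$.

By polarization, RIP gives $|\langle\mathcal A\mathbf X,\mathcal A\mathbf Y\rangle-\langle\mathbf X,\mathbf Y\rangle|\le\delta\|\mathbf X\|_F\|\mathbf Y\|_F$ when the two ranks sum to at most $22r$. Hence
$$0.9\,b^2\le\|\mathcal A(\mathbf H_0+\mathbf H_1)\|^2\le\sqrt{1.1}\,b\|\mathcal A\mathbf H\|+0.1\,bh,$$
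so $b\le1.2\|\mathcal A\mathbf H\|+h/9$. Similarly,
$$\langle\mathbf F,\mathbf H\rangle\le\delta(b+h)+\tau\sqrt r\,b=5\delta b+\delta h.$$
These two bounds prove (19).

Set $\mathbf q^\dagger=\mathcal A\mathbf X^\star+\mathbf p$. Then $\mathbf Z^\dagger=\mathcal A^*\mathbf q^\dagger=\mathbf X^\star+\tau\mathbf U\mathbf V^\top-\mathbf N$ satisfies $\nabla\Phi^*(\mathbf Z^\dagger)=\mathbf X^\star$. Thus $\mathbf q^\dagger$ maximizes $g$. Since $\mathbf q_1=\mathcal A\mathbf X^\star$, we have $\|\mathbf q_1-\mathbf q^\dagger\|\le6\delta$.

**Step 2: The iterates have low rank.** We count large singular values, in the spirit of the rank bound for the matrix Lasso in [M24]. Suppose that $\|\mathbf q_t-\mathbf q^\dagger\|\le6\delta$. Let $\mathbf Y$ be a best rank-$10r$ approximation of $\mathbf Z_t-\mathbf Z^\dagger$. Then
$$\|\mathbf Y\|_F^2=\langle\mathbf q_t-\mathbf q^\dagger,\mathcal A\mathbf Y\rangle\le6\delta\sqrt{1.1}\,\|\mathbf Y\|_F.$$
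By Weyl's inequality, with singular values of index above $n$ read as zero,
$$\sigma_{11r}(\mathbf Z_t)\le\sigma_{r+1}(\mathbf Z^\dagger)+\sigma_{10r}(\mathbf Z_t-\mathbf Z^\dagger)\le\frac\tau2+\frac{6\delta\sqrt{1.1}}{\sqrt{10r}}<\tau.\tag{20}$$
Thus $\operatorname{rank}\mathbf X_t<11r$. By (18) and RIP,
$$\theta_t:=\langle\mathbf q^\dagger-\mathbf q_t,\boldsymbol\rho_t\rangle=\langle\mathbf Z_t-\mathbf Z^\dagger,\mathbf X_t-\mathbf X^\star\rangle\ge\|\mathbf X_t-\mathbf X^\star\|_F^2\ge\|\boldsymbol\rho_t\|^2/1.1.$$
It follows that $\|\mathbf X_t-\mathbf X^\star\|_F\le6\delta\sqrt{1.1}<1$ and
$$\|\mathbf q_{t+1}-\mathbf q^\dagger\|^2=\|\mathbf q_t-\mathbf q^\dagger\|^2-2\theta_t+\|\boldsymbol\rho_t\|^2\le\|\mathbf q_t-\mathbf q^\dagger\|^2-0.9\,\theta_t.$$
By induction, these bounds hold for every $t\ge1$, and $\sum_{t\ge1}\theta_t\le40\delta^2$. In particular, all iterates lie in $\mathcal X$. On $\mathcal X$, inequality (1) follows from (18) and $(22r,\delta)$-RIP, so the algorithm is stable.

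**Step 3: Bound the error.** For $1\le s\le t$, concavity of $g$ and Lemma 5(b) give
$$\theta_s\ge g(\mathbf q^\dagger)-g(\mathbf q_s)\ge g(\mathbf q_{t+1})-g(\mathbf q_s)\ge\frac{t-s+1}4\|\boldsymbol\rho_t\|^2.$$
Summing over $s$ yields $t^2\|\boldsymbol\rho_t\|^2\le320\delta^2$. Now $\sqrt{2f(\mathbf X_t)}=\|\boldsymbol\rho_t\|$, and RIP gives $\|\mathbf X_t-\mathbf X^\star\|_F\le\|\boldsymbol\rho_t\|/\sqrt{0.9}$. Therefore $\mathcal E_t\le18.9\,\delta/t$. ∎

**A differentiable mirror map.** Fix a finite horizon and replace $\Phi^*$ by $\Phi^*+\frac\gamma2\|\cdot\|_F^2$. The corresponding mirror map is differentiable and strongly convex, and its gradient is onto. The iterates up to the horizon are jointly continuous in $(\gamma,\mathcal A,\mathbf X^\star)$. Both $\mathcal K$ and the set of designs with $(22r,\delta)$-RIP are compact. Hence, for all small $\gamma>0$, the strict inequalities $\mathcal E_t<19\delta/t$ and $\sigma_{11r}(\mathbf Z_t)<\tau$ persist.

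To check stability, take $\mathbf Z,\mathbf Z'$ satisfying the latter inequality, and let $\boldsymbol\Delta$ be the difference of their soft-thresholded versions. The new divergence is at least $\frac12\|\boldsymbol\Delta\|_F^2+\frac\gamma2\|\mathbf Z-\mathbf Z'\|_F^2$, while
$$\|\mathcal A(\mathbf X-\mathbf X')\|^2\le1.4\|\boldsymbol\Delta\|_F^2+5\gamma^2\|\mathcal A\|^2\|\mathbf Z-\mathbf Z'\|_F^2.$$
So (1) also holds for small $\gamma$.

### B.4 Proof of Theorem 4

Let $\nu=\sqrt{n'/m}\le1$. The assumption on $t$ gives $1/\kappa\le\nu/3200$.

Let $\mathcal P$ be the orthogonal projection onto the span of the sensing matrices. The entries of $\mathbf B$ are uncorrelated with variance $1/(nn')$, so $\mathbb E\|\mathcal P\mathbf B\|_F^2\le m/(nn')$. The pairs $(\mathbf B,\mathbf E)$ and $(\mathbf E,\mathbf B)$ have the same law. By Markov's inequality and this symmetry, with probability at least $7/16$,
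$$\|\mathcal P\mathbf B\|_F^2+\|\mathcal P\mathbf E\|_F^2\le\frac{16m}{nn'},\qquad\|\mathcal A\mathbf E\|\le\|\mathcal A\mathbf B\|.\tag{21}$$
We show that, on this event, the error exceeds $1/(20\kappa)$ for at least one of the two signs in (4). This suffices, since $7/32>1/5$.

If $\mathcal A\mathbf B=\mathbf 0$, then $\mathbf X_t=\mathbf 0$ for both signs and the claim is clear. Otherwise, suppose that both errors are at most $1/(20\kappa)$. Consider the sign $+$, and decompose $\mathbf Z=\mathbf Z_t$ and $\mathbf X_t$ as in (6). Lemma 6, applied with $\mathbf Y=\mathbf B/2$ and then with $\mathbf Y=\mathbf X^\star$, gives
$$\|\mathbf u_1\mathbf v_1^\top-\mathbf B\|_F\le\frac3\kappa,\qquad\|\mathbf u_2\mathbf v_2^\top-\mathbf E\|_F\le\frac15+\frac3\kappa.$$
Both differences have rank at most two, so their nuclear norms are at most $1/2$.

Since $\mathbf Z=\mathcal P\mathbf Z$, (21) gives
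$$z_1/2\le\langle\mathbf Z,\mathbf B\rangle\le4\sqrt{m/(nn')}\,\|\mathbf Z\|_F.$$
Combining this with $\|\mathbf Z\|_F^2\le z_1^2+nz_2^2$ and $m\le nn'/128$ yields $z_2\ge\nu z_1/12$.

The matrix $\mathbf Z-z_1\mathbf u_1\mathbf v_1^\top$ has spectral norm $z_2$, and its inner product with $\mathbf u_2\mathbf v_2^\top$ is $z_2$. Since $\langle\mathbf B,\mathbf E\rangle=0$, we conclude that
$$\langle\mathbf Z,\mathbf E\rangle\ge\frac{z_2}2-\frac{3z_1}\kappa\ge\frac{\nu z_1}{48}.$$
Next, $\|\mathbf X^\star\|_*\le1$ and $\|\mathcal A\mathbf X^\star\|\ge\|\mathcal A\mathbf B\|/4$. Lemma 5(c) therefore gives
$$z_1\ge\langle\mathbf Z,\mathbf X^\star\rangle=\langle\mathbf q_t,\boldsymbol\rho_0\rangle\ge\frac{S\|\mathcal A\mathbf B\|^2}{128t}.$$

The same argument applies to the sign $-$, with $-\mathbf E$ in place of $\mathbf E$. Adding the two bounds, and using Lemma 5(a) and (21), we obtain
$$\frac{\nu S\|\mathcal A\mathbf B\|^2}{3072\,t}\le\langle\mathbf q_t^+-\mathbf q_t^-,\mathcal A\mathbf E\rangle\le\frac{S\|\mathcal A\mathbf E\|^2}\kappa\le\frac{S\|\mathcal A\mathbf B\|^2}\kappa.$$
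Thus $t\ge\kappa\nu/3072$, contrary to the assumption on $t$. ∎
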